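# Approximating Approval-Based Committee Voting under Acyclic Denial Constraints on Candidate Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Yona and Kimelfeld proposed to restrict approval-based committees by database constraints, and observed that among Thiele rules only Approval Voting (AV) offers hope for efficient exact algorithms. Without constraints, however, Proportional Approval Voting (PAV) and every other concave rule can be approximated within a constant factor. We ask which constraints preserve this property, when seats may be left vacant.

We answer the question for every fixed finite set of acyclic denial constraints that compare single-valued attributes of committee members using equality, disequality and constants. This class includes all functional dependencies on the members. Assuming P ≠ NP, there are exactly three cases. In the first, every concave Thiele rule has a constant-factor approximation. In the second, the rules of linear growth, such as AV, have one, while the sublinear rules, such as PAV and Chamberlin–Courant, do not. In the third, no concave Thiele rule has one. The case is decidable from the constraints. For functional dependencies, it is read off the closures of the left-hand sides. As a by-product, we determine the sets of functional dependencies for which the heaviest consistent subset of a table can be approximated within a constant factor.

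## 1 Introduction

An Approval-Based Committee (ABC) election selects $k$ candidates on the basis of ballots that list the candidates each voter accepts. A Thiele rule gives a committee $w(x)$ points for every voter who approves $x$ of its members. Approval Voting (AV) takes $w(x)=x$. Proportional Approval Voting (PAV) and Chamberlin–Courant (CC) use diminishing returns in order to represent minorities. Their optima are NP-hard to compute, but easy to approximate. The greedy algorithm achieves the factor $1-1/e$ for every concave $w$ [17], and the optimal factor for PAV is about $0.7965$ [10].

Yona and Kimelfeld [20] added to this setting a database about the candidates, with dependencies that the committee must obey. Among these are *denial constraints* (DCs), which forbid patterns such as three members of one party. They determined the exact complexity of AV for specific patterns, and handled the other rules, including their default rule PAV, by integer programming. This leaves a question that, to our knowledge, has not been considered: *under which constraints can a proportional rule still be approximated, and are these the same constraints as for AV?*

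Earlier approximation algorithms for constrained committees concern quotas on labeled groups [5, 6]. More generally, the greedy algorithm handles the intersection of a bounded number of matroids [12]. DCs go beyond this. Already under the requirement that members from one institution serve on one track, a single choice can exclude arbitrarily many mutually compatible candidates. Meta-theorems for submodular maximization under logical constraints [14] restrict the structure of the data, whereas we restrict the constraints. In database theory, Livshits, Kimelfeld and Roy [15] classified the sets of functional dependencies (FDs) for which a heaviest consistent subset of a table can be found exactly. Their approximation results, and those of Miao et al. [16], measure the *deleted* weight, for which factor 2 is always achievable. This gives no guarantee on the retained weight, which is the quantity of interest in an election.

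In this work, we answer the question for acyclic DCs over single-valued attributes of the members, with equality, disequality and constants. We allow vacant seats, since filling all $k$ seats can be NP-hard by itself. The answer is a decidable trichotomy, and its middle class separates PAV from AV. For example, suppose that members with the same institution must serve on the same track, and so must members with the same advisor. Then AV has a constant-factor approximation, but PAV has none unless P = NP. The hardness holds even when every candidate has exactly one supporter, a case in which unconstrained PAV is solved exactly by the greedy algorithm.

We first prove the trichotomy for FDs. We then show that, up to constant factors, every set of acyclic DCs in our class behaves like a choice among finitely many sets of FDs, both for algorithms and for hardness. Section 4 states the results and credits the techniques we build on. Section 5 describes the algorithm, and the Appendix contains the proofs.

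## 2 Preliminaries

We first fix notation for elections and for dependencies.

**Approval-based committee voting.** An election has a set $C$ of candidates, a set $V$ of voters, an approval set $A(v)\subseteq C$ for each voter, and a size $k\geq1$. A scoring rule $f$ assigns to $B\subseteq C$ the score
$$g(B)=\sum_{v\in V}f(|B\cap A(v)|,|A(v)|).$$
We assume that $f$ has rational values computable in polynomial time. The rule is *concave* if $f(0,y)=0$ and the increments of $f$ in its first argument are nonnegative and nonincreasing. It is *additive* if, moreover, $f$ is linear in that argument, as in AV and Satisfaction Approval Voting.

A *Thiele rule* has $f(x,y)=w(x)$, normalized so that $w(1)=1$. For concave $w$, the ratio $w(x)/x$ is nonincreasing. We call $w$ *sublinear* if it is concave and this ratio tends to $0$. Examples are PAV, where $w(x)=1+\frac12+\dots+\frac1x$, and CC, where $w(x)=\min(x,1)$. The score of any other concave Thiele rule is within a constant factor of the AV score.

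The score of a concave rule is monotone and submodular, with $g(\emptyset)=0$. In particular, it is subadditive. Write $g(B\mid S)=g(B\cup S)-g(S)$. If we order $B$ and let $\mu(c)$ be the marginal score of $c$ over $S$ and the predecessors of $c$, then
$$\mu(B)=g(B\mid S)\qquad\text{and}\qquad\mu(B')\le g(B'\mid S)\quad\text{for all }B'\subseteq B.\tag{1}$$

**Relational databases.** The context is a relation $\mathsf{Cand}$ with one row per candidate. Its attribute set $U$ includes the key $\mathsf{id}$, and values come from an infinite domain. Several relations keyed by the candidate can be joined into such a table, with a constant for missing values. We identify a candidate with its row. The *agreement set* $\mathrm{ag}(c,c')$ consists of the attributes on which $c$ and $c'$ are equal, and $\mathrm{ag}(B)=\{\mathrm{ag}(c,c')\mid c,c'\in B\}$.

A *closure system* is a family $\mathcal L\subseteq 2^U$ that contains $U$ and is closed under intersection. Since $\mathsf{id}$ is a key, we also require that $U$ is the only member containing $\mathsf{id}$. We write $\mathrm{cl}(L)$ for the least member containing $L$. A set $B$ of rows is *$\mathcal L$-consistent* if $\mathrm{ag}(B)\subseteq\mathcal L$.

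An FD $L\to a$ says that rows that agree on $L$ also agree on $a$. For a set $\Delta$ of FDs, let $\mathcal L_\Delta$ consist of the attribute sets closed under $\Delta$ and $\mathsf{id}\to U$. Then $B$ satisfies $\Delta$ if and only if it is $\mathcal L_\Delta$-consistent, and every closure system has this form.

An FD $L\to a$ is *elementary* for $\mathcal L$ if $\mathsf{id}\notin L$, $a\in\mathrm{cl}(L)\setminus L$, and no proper subset of $L$ has $a$ in its closure. We then call $\mathrm{cl}(L)$ a *block* and $a$ a *determined* attribute. Passing to minimal left-hand sides gives two facts. A set of rows is consistent if and only if it satisfies all elementary FDs. If $\mathsf{id}\notin L$, then every attribute of $\mathrm{cl}(L)\setminus L$ is determined.

## 3 Approximate ABC Voting under Constraints

As in [20], a unary relation $\mathsf{Com}$ stands for the committee. Throughout the paper, a DC has the form
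$$\forall\vec x\ \neg\Big(\psi\wedge\bigwedge_{j=1}^q\big(\mathsf{Cand}(\vec\tau_j)\wedge\mathsf{Com}(\vec\tau_j[\mathsf{id}])\big)\Big).$$
Here $q\ge1$, each $\vec\tau_j$ is a tuple of variables and constants, and $\psi$ is a conjunction of disequalities among these variables and constants. Equalities are expressed by repeating variables, possibly in different columns.

The DC is *acyclic* if its $\mathsf{Cand}$ atoms have a *join tree* [4], that is, a tree on the atoms in which those containing any given variable form a subtree. The disequalities are unrestricted. Every DC with $q\le2$ is acyclic. In particular, so is every FD imposed on the committee.

Fix a finite set $\Gamma$ of DCs. A set $B\subseteq C$, of any size, is *legal* if $\Gamma$ holds when $\mathsf{Com}$ is interpreted as $B$. The framework of [20] asks for exactly $k$ members. But if the members must differ pairwise on each of three attributes, the existence of such a committee is already the 3-dimensional matching problem. We therefore let algorithms leave seats vacant, and we define hardness so that it applies under either convention.

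- $\Gamma$ is *approximable* under a rule if, for some constant $\delta>0$, a deterministic polynomial-time algorithm finds a legal set of size at most $k$ whose score is at least $\delta$ times that of every such set.
- $\Gamma$ is *inapproximable* under a rule if the following is NP-hard for every $\varepsilon\in(0,1)$. Given an instance and a number $\theta>0$, distinguish the *yes* case, where some legal set of size exactly $k$ scores at least $\theta$, from the *no* case, where every legal set of any size scores at most $\varepsilon\theta$.

Unless P = NP, the two properties exclude each other. As usual in data complexity, the schema, the constraints and the rule are fixed.

**Example 3.1.** Consider a program committee whose candidates have the attributes $\mathsf{id}$, $\mathsf{inst}$, $\mathsf{advisor}$, $\mathsf{track}$ and $\mathsf{topic}$. The requirement from the Introduction is
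$$\Delta_a=\{\mathsf{inst}\to\mathsf{track},\ \mathsf{advisor}\to\mathsf{track}\}.$$
Forbidding two members with the same topic gives $\Delta_b=\Delta_a\cup\{\mathsf{topic}\to\mathsf{id}\}$. Requiring also that members with a common advisor share an institution gives $\Delta_c=\Delta_b\cup\{\mathsf{advisor}\to\mathsf{inst}\}$. These FDs restrict the committee only, and the full table may violate them. ∎

**Example 3.2.** The Glasgow experiment of [20] forbids three members of one party. With one party per candidate, this is an acyclic DC that is not an FD. Another acyclic DC forbids a member from sharing an institution with one colleague and a topic with a second colleague. ∎

## 4 Complexity Study

We start with FDs. Call a closure system *nested* if its blocks form a chain under inclusion. Call it *weakly nested* if every two incomparable blocks contain the same determined attributes.

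**Theorem 4.1.** *Let $\Delta$ be a set of FDs on the committee.*

1. *If $\mathcal L_\Delta$ is nested, then $\Delta$ is approximable under every concave rule.*
2. *If $\mathcal L_\Delta$ is weakly nested but not nested, then $\Delta$ is inapproximable under every sublinear Thiele rule, even when each candidate has exactly one supporter. It is approximable under all other concave Thiele rules and under all additive rules.*
3. *If $\mathcal L_\Delta$ is not weakly nested, then $\Delta$ is inapproximable under every concave Thiele rule.*

Example 3.1 exhibits all three cases. The blocks of $\Delta_a$ are $\{\mathsf{inst},\mathsf{track}\}$ and $\{\mathsf{advisor},\mathsf{track}\}$, and only $\mathsf{track}$ is determined, so $\Delta_a$ is in case 2. These sets remain blocks of $\Delta_b$, but now $\mathsf{inst}$ is determined, so $\Delta_b$ is in case 3. The blocks of $\Delta_c$ are
$$\{\mathsf{inst},\mathsf{track}\}\subset\{\mathsf{advisor},\mathsf{inst},\mathsf{track}\}\subset U,$$
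so $\Delta_c$ is in case 1. Thus one additional constraint can destroy approximability, and another can restore it.

The algorithm applies the accept-and-evict idea of streaming submodular maximization [7] recursively, in the spirit of the recursive greedy method of Chekuri and Pál [8]. For $\Delta_a$ with additive scores and no size bound, the problem is essentially edge-colored clustering, for which Angel et al. [2] gave a constant-factor approximation. Hardness is proved from Label Cover, using an encoding of rows in the style of the fact-wise reductions of [15]. Case 3 combines instances at several scales, an idea that also appears in the hardness of unique coverage [9].

The algorithm accepts arbitrary nonnegative additive weights, and the instances in case 3 have additive scores. Taking $k=|C|$ therefore gives a result on database repairs.

**Corollary 4.2.** *Assume P ≠ NP and fix a set $\Delta$ of FDs. The maximum-weight consistent subset of a table with nonnegative row weights has a polynomial-time constant-factor approximation if and only if $\mathcal L_\Delta$ is weakly nested.*

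We now turn to a set $\Gamma$ of acyclic DCs. The *shape* of a row records which columns hold which constants of $\Gamma$, and which of the remaining columns hold equal values. Consider a shape $\sigma$ whose $\mathsf{id}$ is not a constant. We view its rows as rows over a set $U_\sigma$ that has one attribute per class of equal nonconstant columns. The class of the key is again called $\mathsf{id}$. A table of shape $\sigma$ is *typed* if no value occurs under two different attributes of $U_\sigma$.

A closure system $\mathcal L$ on $U_\sigma$ is *safe* if every typed $\mathcal L$-consistent table of shape $\sigma$ is legal. Let $\mathrm{Max}(\Gamma)$ collect the inclusion-maximal safe systems of each such shape. This finite collection is computable, because a violation involves boundedly many rows, and there are finitely many such tables up to renaming values.

**Theorem 4.3.** *Let $\Gamma$ be a finite set of acyclic DCs of the form given in Section 3.*

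1. *If all systems in $\mathrm{Max}(\Gamma)$ are nested, then $\Gamma$ is approximable under every concave rule.*
2. *If all are weakly nested and some system is not nested, then $\Gamma$ is inapproximable under every sublinear Thiele rule, even when each candidate has exactly one supporter. It is approximable under all other concave Thiele rules and under all additive rules.*
3. *Otherwise, $\Gamma$ is inapproximable under every concave Thiele rule.*

*It is decidable which case holds.*

For the Glasgow DC of Example 3.2, a system is safe exactly when it enforces $\mathsf{party}\to\mathsf{id}$. For the second DC there, it is safe exactly when it enforces $\mathsf{inst}\to\mathsf{id}$ or $\mathsf{topic}\to\mathsf{id}$. Hence each of these DCs is in case 1.

The proof splits every legal typed set into boundedly many parts, each consistent with a safe system. This step adapts Füredi's delta-system argument [13]. Adenwalla et al. [1] use related partitions with functional constraints to color graphs defined by equality patterns. For hardness, a product construction forces every large part to obey one prescribed maximal system.

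## 5 The Approximation Algorithm

This section describes the algorithm behind Theorem 4.1. We assume one of two settings: $\mathcal L$ is nested and $g$ is monotone and submodular with $g(\emptyset)=0$, or $\mathcal L$ is weakly nested and $g$ is additive and nonnegative.

### 5.1 Layers and Cells

We arrange the blocks in *layers*. In the first setting, each block is a layer of its own. In the second, two blocks share a layer when they contain the same determined attributes. Blocks in different layers are comparable. In the second setting, the smaller block is the one with fewer determined attributes. So in both settings the layers can be ordered so that every block is contained in all blocks of later layers.

Append a last layer $\{U\}$, and let $h$ be the number of layers. Let $W_i$ and $H_i$ be the intersection and the union of layer $i$. Then
$$H_0:=\emptyset\subseteq W_1\subseteq H_1\subseteq\dots\subseteq W_h=H_h=U.$$
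For $X\subseteq U$, an *$X$-class* is a maximal set of candidates that agree on $X$.

Let $p$ be the number of elementary FDs. For each elementary FD $\varphi=(L\to a)$, a candidate $c$ *occupies* the *cell* $(\varphi,c[\mathrm{cl}(L)])$. This cell belongs to the layer of the block $\mathrm{cl}(L)$, which precedes the appended layer. Two distinct cells of the same $\varphi$ *clash* if they agree on $L$. In addition, each candidate occupies a private cell of layer $h$, which clashes with nothing. A set is consistent if and only if no two of its cells clash.

### 5.2 Selection with Prices

The procedure $\mathsf{Select}(i,Q,S,\pi)$ receives an $H_i$-class $Q$, a set $S\subseteq C$, and nonnegative prices $\pi$ on the cells of the layers after $i$. We write $\pi(T)$ for the total price of the cells occupied by $T$, each counted once. The aim is to find a consistent $T\subseteq Q$ with large $g(T\mid S)-\pi(T)$.

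If $i=h$, then $Q$ is a single candidate, and the procedure returns $Q$. Otherwise, let $Q_1,\dots,Q_d$ be the $W_{i+1}$-classes inside $Q$. Start with an empty record $R_0$, and do the following for $j=1,\dots,d$.

1. For each cell $\kappa$ of a layer after $i$, let $\rho_j(\kappa)$ be the total weight $\mu$ of the members of $R_{j-1}$ that occupy a cell clashing with $\kappa$. Set $\pi_j=2(\pi+\rho_j)$ and $S_j=S\cup R_{j-1}$.
2. For each $H_{i+1}$-class $Q'\subseteq Q_j$, compute $T_{Q'}=\mathsf{Select}(i+1,Q',S_j,\pi_j)$, with $\pi_j$ restricted to the layers after $i+1$.
3. Among all unions of sets $T_{Q'}$, including the empty union, choose $T_j$ to maximize $g(T_j\mid S_j)-\pi_j(T_j)$.
4. Obtain $R_j$ by appending the members of $T_j$ to the record one at a time. The weight $\mu(c)$ of a new member is its marginal score over $S$ and the record so far.

Finally, discard each member of $T_j$ that has a cell clashing with a cell of some later $T_{j'}$. Return the remaining members of $R_d$.

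### 5.3 Incorporating the Committee Size

Let $\delta_i=(4p+4)^{-(h-i)}$, and let $g_{\max}$ be the largest score of a single candidate. For each
$$\lambda=\frac{2^j\delta_0\,g_{\max}}{3k},\qquad 0\le j\le\lceil\log_2k\rceil,$$
call $\mathsf{Select}(0,C,\emptyset,\pi)$, where private cells cost $\lambda$ and all other cells are free. Split the result into as few pieces of size at most $k$ as possible. Output the best piece over all calls, or the empty set if there is none. Appendix A shows that its score is at least $\delta_0/6$ times the optimum.

## 6 Concluding Remarks

For acyclic DCs on single-valued attributes of the members, we determined which concave Thiele rules admit a constant-factor approximation when seats may stay vacant. The answer depends on the rule only through whether it is sublinear. It depends on the constraints only through the blocks and determined attributes of finitely many closure systems.

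Our approximation factors are very small, and we have not tried to optimize them. Finding the best factor for a specific set such as $\Delta_c$ is open. The classification does not cover order comparisons, tuple-generating dependencies or multi-valued attributes. With the latter, one simple DC already encodes the independent set problem [20]. Cyclic DCs need a different argument as well. If candidates are the edges of a bipartite graph and 4-cycles are forbidden, then safe systems allow only star forests, and a legal set of large average degree cannot be split into boundedly many of those.

## A Proof of Theorem 4.1

Write $\mathcal L=\mathcal L_\Delta$. Three lemmas analyze the algorithm, in either setting of Section 5, and three more establish hardness.

### A.1 Approximability

**Lemma A.1.** *Two candidates in the same $W_i$-class but in different $H_i$-classes form a consistent pair.*

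*Proof.* The candidates differ on some $b\in H_i\setminus W_i$. No attribute of $H_i\setminus W_i$ is determined, since all blocks of a layer contain the same determined attributes.

Consider an elementary FD $L\to a$. If its block is in layer $i$ or earlier, then $a\in H_i$, hence $a\in W_i$, and the candidates agree on $a$. If its block is in a later layer, then $b\in\mathrm{cl}(L)$. As $b$ is not determined, we have $b\in L$, and the candidates disagree on $L$. ∎

**Lemma A.2.** *$\mathsf{Select}(i,Q,S,\pi)$ runs in polynomial time and returns a consistent set $T\subseteq Q$ such that, for every consistent $O\subseteq Q$,*
$$g(T\mid S)-\pi(T)\ \ge\ \delta_i\,g(O\mid S)-\pi(O).$$

*Proof.* We use downward induction on $i$. For $i=h$ there are no prices, and the claim follows from monotonicity. Let $i<h$. The inclusions between the layers imply the following.

- All members of an $H_l$-class occupy the same cells of layers up to $l$.
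- Different $W_{i+1}$-classes occupy disjoint sets of cells of the layers after $i$.
- Different $H_{i+1}$-classes occupy disjoint sets of cells of the layers after $i+1$.

*Running time.* Each class at each level is the argument of one call, so only Step 3 needs attention. In the first setting, $W_{i+1}=H_{i+1}$, and there are at most two unions to compare. In the second, each nonempty $T_{Q'}$ contributes a fixed profit and requires a fixed set of cells of layer $i+1$, each of which is paid for once. Maximizing total profit minus shared costs is the selection problem, which is solved by one minimum cut computation [19].

*Consistency.* Each $T_j$ is consistent by induction and Lemma A.1. The final discarding removes all clashes between different sets $T_j$.

*One round.* Put $O_j=O\cap Q_j$. Consider the union of the sets $T_{Q'}$ over the classes $Q'$ that meet $O_j$, and add the inductive inequalities for these classes. The scores add up, because $g$ is additive or there is at most one class. The prices of the layers after $i+1$ also add up. The cells of layer $i+1$ occupied by this union are occupied by $O_j$ too. Since $T_j$ is at least as good as this union, and $\mu(T_j)=g(T_j\mid S_j)$, we get
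$$\mu(T_j)-\pi_j(T_j)\ \ge\ \delta_{i+1}\,g(O_j\mid S_j)-\pi_j(O_j).\tag{2}$$
Comparison with the empty union gives $\mu(T_j)\ge\pi_j(T_j)$.

*The returned set.* Let $\Phi=\mu(R_d)=g(R_d\mid S)$. The discarded weight is at most $\sum_j\rho_j(T_j)$, and $\pi(T)\le\sum_j\pi(T_j)$. By (1),
$$g(T\mid S)-\pi(T)\ \ge\ \Phi-\tfrac12\sum_j\pi_j(T_j)\ \ge\ \Phi/2.\tag{3}$$

*Comparison with $O$.* The sets $O_j$ occupy disjoint sets of priced cells, so $\sum_j\pi(O_j)=\pi(O)$. Any cell clashes with at most one cell of $O$, since two such cells would clash with each other. Each member of the record therefore contributes its weight at most $p$ times to $\sum_j\rho_j(O_j)$, and this sum is at most $p\Phi$. By submodularity and monotonicity,
$$\sum_jg(O_j\mid S_j)\ \ge\ g(O\mid S\cup R_d)\ \ge\ g(O\mid S)-\Phi.$$
Summing (2) now gives
$$\delta_{i+1}\big(g(O\mid S)-\Phi\big)\le\Phi+2\pi(O)+2p\Phi.$$
Since $\delta_{i+1}\le1$,
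$$\frac\Phi2\ \ge\ \frac{\delta_{i+1}\,g(O\mid S)-2\pi(O)}{4p+4}\ \ge\ \delta_i\,g(O\mid S)-\pi(O).$$
Together with (3), this proves the claim. ∎

**Lemma A.3.** *The algorithm of Section 5.3 achieves the factor $\delta_0/6$.*

*Proof.* Let $O$ be an optimal consistent set of size at most $k$. We may assume $g(O)>0$. Singletons are consistent, so $g_{\max}\le g(O)\le kg_{\max}$. Hence one of the tested prices satisfies
$$\delta_0g(O)/3\le\lambda k\le2\delta_0g(O)/3.$$
Applying Lemma A.2 to $O$ and to $\emptyset$ shows that the corresponding set $T$ has
$$g(T)-\lambda|T|\ge\max\{0,\ \delta_0g(O)-\lambda k\}.$$
If $|T|\le k$, then $g(T)\ge\delta_0g(O)/3$. Otherwise, $T$ is split into at most $2|T|/k$ pieces. By subadditivity, one of them scores at least $\lambda k/2\ge\delta_0g(O)/6$. ∎

This proves approximability in case 1, and in case 2 for additive rules. For a concave Thiele rule that is not sublinear, we run the algorithm for AV and lose one more constant factor.

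### A.2 Inapproximability

A *Label Cover* instance consists of a simple bipartite graph with a nonempty edge set $E$, an alphabet $\Sigma$, and a map $\psi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices *satisfies* $e=(u,v)$ if $\psi_e$ maps the label of $u$ to that of $v$. We use the following theorem [3, 18]. For every $\eta>0$, there are a fixed alphabet and a polynomial-time reduction from 3SAT to Label Cover over that alphabet with two properties. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, no labeling satisfies more than a fraction $\eta$ of them.

Both of our reductions use the same encoding. Let $L\to a$ and $L'\to a'$ be elementary FDs whose blocks $X=\mathrm{cl}(L)$ and $Y=\mathrm{cl}(L')$ are incomparable. Neither block is $U$, so neither contains $\mathsf{id}$. Choose any $z\in X\setminus Y$ and $z'\in Y\setminus X$, and put
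$$Z=\mathrm{cl}(L\setminus\{z\}),\qquad Z'=\mathrm{cl}(L'\setminus\{z'\}).$$

A candidate has an $\mathsf{id}$ of the form $\langle u,\alpha,v,\beta,s,t\rangle$, where $u$ and $v$ come from disjoint sets and $\alpha,\beta,s,t\in\mathbb Z_M$. Its value at any other attribute $x$ is the quadruple
$$\Big(u_x,\quad v_x,\quad [x\notin Z]\,s+[x=z]\,\alpha,\quad [x\notin Z']\,t+[x=z']\,\beta\Big).$$
Brackets denote indicators. We set $u_x=u$ if $x\notin Y$, and $v_x=v$ if $x\notin X$. Otherwise, the respective entry is a blank symbol.

**Lemma A.4.** *Let $P$ be a set of such candidates.*

*(a) If, within $P$, $\alpha$ is a function of $u$ and $\beta$ is a function of $v$, then $P$ is consistent.*

*(b) If $P$ is consistent, then at most $M$ pairs $(\alpha,s)$ occur with any given $(u,t)$, and at most $M$ pairs $(\beta,t)$ occur with any given $(v,s)$.*

*(c) If $P$ is consistent and $z$ is determined, then no two members have identifiers that differ only in $\alpha$.*

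*Proof.* (a) Only $z$ involves $\alpha$, and $z$ also records $u$. So the term $\alpha$ never affects whether two members agree on an attribute. The same holds for $\beta$. Associate the closed sets $Y,X,Z,Z'$ with $u,v,s,t$, respectively. Two distinct members differ in at least one of these four coordinates. Their agreement set is the intersection of the sets associated with the coordinates in which they differ, and hence is closed.

(b) By symmetry, it suffices to prove the first claim. Fix $u$ and $t$. On attributes of $X$, the members with these coordinates can differ only in the third entry of the quadruple.

Suppose that $z\notin L$. Then $Z=X$, and the third entry is zero throughout $L$. All these members agree on $L$, hence on $z$, where the third entry is $\alpha$. So only one $\alpha$ occurs, and there are at most $M$ pairs.

Suppose that $z\in L$. Minimality of $L$ gives $a\notin Z$, and therefore $z\notin Z$. The third entry is zero on $L\setminus\{z\}$, equals $s+\alpha$ on $z$, and equals $s$ on $a$. Two members with the same sum $s+\alpha$ agree on $L$, hence on $a$. So the sum determines the pair.

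(c) Two such members would differ exactly on $z$ and $\mathsf{id}$. They would violate an elementary FD with right-hand side $z$. ∎

Call $\gamma=(s,t)$ the *color* of a candidate. For a consistent set $P$, let the *list* $I_\gamma(u)$ consist of the labels $\alpha$ that occur with $u$ in members of color $\gamma$. Define $I_\gamma(v)$ likewise from the labels $\beta$. By Lemma A.4(b), for every $u$ and $v$ and a uniformly random color,
$$\mathbb E_\gamma|I_\gamma(u)|\le1\qquad\text{and}\qquad\mathbb E_\gamma|I_\gamma(v)|\le1.\tag{4}$$

**Lemma A.5.** *If $\mathcal L$ is not nested, then $\Delta$ is inapproximable under every sublinear Thiele rule, even when each candidate has exactly one supporter.*

*Proof.* Given $\varepsilon$, choose an integer $\ell$ with $2w(\ell)/\ell\le\varepsilon$. Take a Label Cover instance with $\eta=1/(27\ell^3)$, and identify its alphabet with $\mathbb Z_M$. For every edge $e=(u,v)$ and color $(s,t)$, create a voter who approves the $M$ candidates
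$$\langle u,\alpha,v,\psi_e(\alpha),s,t\rangle,\qquad\alpha\in\mathbb Z_M.$$
There are no other candidates. There are $n=|E|M^2$ voters, and their approval sets are disjoint. Set $k=\theta=n$.

A labeling that satisfies all edges selects one candidate per voter. These $k$ candidates are consistent by Lemma A.4(a), and they score $\theta$.

Now suppose that the formula is unsatisfiable, and let $P$ be consistent. The voter of $e=(u,v)$ and $\gamma$ approves at most $|I_\gamma(u)|$ members, so $|P|\le n$ by (4).

Call a voter *represented* if the voter approves a member of $P$. By (4) and Markov's inequality, at most a fraction $2/(3\ell)$ of the voters have a list longer than $3\ell$ at one of their two endpoints. To count the other represented voters, fix a color and label every vertex with an independent uniform element of its list, or arbitrarily if the list is empty. The edge of each such voter is satisfied with probability at least $1/(9\ell^2)$. These voters therefore form a fraction at most $9\ell^2\eta=1/(3\ell)$ of the voters of that color. In total, at most $n/\ell$ voters are represented.

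Monotonicity and concavity give $w(x)\le w(\ell)\big([x>0]+x/\ell\big)$. Hence
$$g(P)\le w(\ell)\Big(\frac n\ell+\frac{|P|}\ell\Big)\le\varepsilon\theta.\qquad∎$$

This argument fails for AV, where a committee can profit from a few colors with very long lists. The next proof uses Lemma A.4(c) to cap this profit. It then combines several instances so that each list length is useful for at most one of them.

**Lemma A.6.** *If $\mathcal L$ is not weakly nested, then $\Delta$ is inapproximable under every concave Thiele rule, even when each voter approves a single candidate.*

*Proof.* We can choose $X$, $Y$ and $z\in X\setminus Y$ so that $z$ is determined. Fix an integer $\ell\ge4/\varepsilon$. Starting from $b_1=1$, define for $j=1,\dots,\ell$
$$\eta_j=(\ell b_j)^{-2},\qquad b_{j+1}=\ell\,|\Sigma_j|\,b_j,$$
where $\Sigma_j$ is the Label Cover alphabet for $\eta_j$. All these quantities are constants. From one formula, build vertex-disjoint instances $\Lambda_1,\dots,\Lambda_\ell$ with the respective parameters $\eta_j$. Identify $\Sigma_1\times\dots\times\Sigma_\ell$ with $\mathbb Z_M$, and each $\Sigma_j$ with a subset of $\mathbb Z_M$.

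A *test* is a tuple $(e_1,\dots,e_\ell,j)$, where $e_i$ is an edge of $\Lambda_i$ and $1\le j\le\ell$. It defines the tuple $u$ of left endpoints of its edges, and the right endpoint $v$ of $e_j$. The pair $(u,v)$ determines $j$ and $e_j$. For every test, color $(s,t)$ and label $\alpha=(\alpha_1,\dots,\alpha_\ell)$, create a voter who approves only
$$\langle u,\alpha,v,\psi_{e_j}(\alpha_j),s,t\rangle.$$
The candidates are those that arise in this way. Let $\theta$ be $M^2$ times the number of tests, and let $k$ be $M^2$ times the number of distinct pairs $(u,v)$.

For a set $P$, a test and a color $\gamma$, let $N$ be the number of members of $P$ with the corresponding $u$, $v$ and $\gamma$. For a uniform test and an independent uniform color, $g(P)=\theta\,\mathbb E[N]$.

If the formula is satisfiable, then satisfying labelings of the $\Lambda_j$ select one candidate for each $(u,v,\gamma)$. These $k$ candidates are consistent by Lemma A.4(a), and they score $\theta$.

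Suppose that the formula is unsatisfiable, and let $P$ be consistent. By Lemma A.4(c), the members counted by $N$ have distinct labels $\beta$. Thus
$$N\le\big|\{\psi_{e_j}(\alpha_j)\mid\alpha\in I_\gamma(u)\}\cap I_\gamma(v)\big|\le\min\{|\Sigma_j|,\ |I_\gamma(u)|\}.\tag{5}$$
We split $\mathbb E[N]$ according to the length of $I_\gamma(u)$.

*Long lists: $|I_\gamma(u)|>b_{j+1}$.* Here $N\le|\Sigma_j|\le|I_\gamma(u)|/\ell$. By (4), the contribution is at most $1/\ell$.

*Medium lists: $b_j<|I_\gamma(u)|\le b_{j+1}$.* For given $u$ and $\gamma$, at most one $j$ qualifies. The index $j$ is uniform and independent of $(u,\gamma)$. By (4) and (5), the contribution is at most $1/\ell$.

*Short lists: $|I_\gamma(u)|\le b_j$.* Fix $\gamma$ and $j$. Let $\nu(v,\beta)$ be the probability, conditioned on $v$, that the list is short and contains some $\alpha$ with $\psi_{e_j}(\alpha_j)=\beta$. Let $\nu^*(v)=\max_\beta\nu(v,\beta)$, and note that $\sum_\beta\nu(v,\beta)\le b_j$. By (5), the contribution conditioned on $v$ is at most
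$$\sum_{\beta\in I_\gamma(v)}\nu(v,\beta)\ \le\ \frac{|I_\gamma(v)|}\ell+\ell\,b_j\,\nu^*(v).\tag{6}$$
Indeed, the first term bounds the sum when $\nu^*(v)\le1/\ell$, and the second bounds it otherwise.

To bound $\nu^*$, we label $\Lambda_j$ at random. Each right vertex $v$ receives a label attaining $\nu^*(v)$. For each left vertex, draw uniform edges $e_i$ for $i\ne j$, and form the tuple $u$ with this vertex in position $j$. Give the vertex the $j$th coordinate of a uniform element of $I_\gamma(u)$, or any label if the list is empty. Since the edges of a test are independent, a uniform edge of $\Lambda_j$ is satisfied with probability at least $\mathbb E_v[\nu^*(v)]/b_j$. Hence $\mathbb E_v[\nu^*(v)]\le b_j\eta_j$.

Averaging (6) over $v$ and $\gamma$, and using (4), bounds the contribution of short lists by $1/\ell+\ell b_j^2\eta_j=2/\ell$ for each $j$. Altogether, $\mathbb E[N]\le4/\ell\le\varepsilon$. ∎

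Lemmas A.3, A.5 and A.6 establish Theorem 4.1.

## B Proof of Theorem 4.3

Let $r$ be the number of columns, and let $q\ge1$ bound the number of $\mathsf{Cand}$ atoms in a DC of $\Gamma$. Put $K=(2^rqr)^{2^r}$. Agreement sets of rows of shape $\sigma$ are taken in $U_\sigma$. Both directions rest on the following decomposition.

**Lemma B.1.** *Let $\sigma$ be a shape with nonconstant $\mathsf{id}$. Every nonempty legal typed set $P$ of shape $\sigma$ can be partitioned into at most $K$ parts $P'$ such that each $\mathrm{ag}(P')$ is a safe closure system.*

*Proof.* We prove the bound $(2^rqr)^{|\mathrm{ag}(P)|}$ by induction on $|\mathrm{ag}(P)|$.

For $Q\subseteq P$, $c\in Q$ and $F\in\mathrm{ag}(P)$, consider the *batch* of all members of $Q$ that agree with $c$ on $F$. Call the batch *removable* if there is a list of at most $qr$ values such that each of its members has a listed value at an attribute outside $F$. In that case $F\ne U_\sigma$.

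Starting from $Q=P$, remove such batches as long as possible. Tag each removed row with $F$ and with the position in the list of one listed value that it has outside $F$. There are at most $2^rqr$ tags.

*Case 1: all rows are removed.* Consider two rows with the same tag $(F,j)$. If they are in one batch, they share a value outside $F$. As $P$ is typed, they have this value at the same attribute. If they are in different batches, they do not agree on all of $F$, since the earlier batch would have contained both. In neither case is their agreement set $F$. So the rows of each tag have strictly fewer agreement sets than $P$, and we apply the induction hypothesis to them.

*Case 2: a nonempty set $Q$ remains.* Then $Q$ has the following extension property.

> For every $c\in Q$, every $F\in\mathrm{ag}(P)$ and any at most $q$ given rows, some member of $Q$ agrees with $c$ on $F$ and, outside $F$, uses no value of the given rows.

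We show that $P$ itself can serve as the only part.

First, let $F_1,F_2\in\mathrm{ag}(P)$ and $c\in Q$. Choose $c_1$ that agrees with $c$ on $F_1$ and avoids the values of $c$ elsewhere. Choose $c_2$ that agrees with $c_1$ on $F_2$ and avoids the values of $c$ elsewhere. Then $\mathrm{ag}(c,c_2)=F_1\cap F_2$. Moreover, $\mathrm{ag}(c,c)=U_\sigma$, and distinct rows differ on $\mathsf{id}$. So $\mathrm{ag}(P)$ is a closure system.

Suppose that it is not safe. Then some typed table of shape $\sigma$, with all agreement sets in $\mathrm{ag}(P)$, violates a DC. Let $d_1,\dots,d_{q'}$ be the rows matched to its atoms, possibly with repetitions. Number the atoms so that each $j>1$ has a parent $\bar\jmath<j$ in a join tree, and put $F_j=\mathrm{ag}(d_j,d_{\bar\jmath})$.

Choose any $c_1\in Q$. For $j>1$, choose $c_j\in Q$ that agrees with $c_{\bar\jmath}$ on $F_j$ and elsewhere avoids all values of $c_1,\dots,c_{j-1}$. We claim that these rows violate the same DC.

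They match the constants in the atoms, since they have shape $\sigma$. For the same reason, a variable that was assigned a constant of $\Gamma$ receives that constant again. Consider any other variable. By typedness, all its occurrences lie under one attribute $x$. The atoms containing it form a subtree, and $x\in F_j$ for every edge $\{j,\bar\jmath\}$ of that subtree. So the new rows also assign it a single value.

For the disequalities, we show by induction on $j$ that, for $l\le j$,
$$c_j[x]=c_l[x]\quad\text{implies}\quad d_j[x]=d_l[x].$$
If $l<j$ and the left equality holds, then $x\in F_j$ by the choice of $c_j$. We may thus replace $j$ with $\bar\jmath$ in both equalities and apply the induction hypothesis. Values under different attributes are distinct, and they are not constants of $\Gamma$. Hence the new assignment creates no new equalities, and all disequalities remain true. This contradicts the legality of $P$. ∎

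The next lemma transfers the algorithms. It obtains typed sets by a derandomized form of the Erdős–Kleitman coloring argument [11].

**Lemma B.2.** *The approximability claims of Theorem 4.3 hold.*

*Proof.* As before, concave Thiele rules that are not sublinear reduce to AV. So we may assume that the algorithm of Section 5 applies to $g$ and to every system in $\mathrm{Max}(\Gamma)$.

Identify the values in the table with distinct elements of a prime field of polynomial size that has at least $r$ elements. Fix a shape $\sigma$ with nonconstant $\mathsf{id}$, and number its attributes from $0$. Each polynomial of degree less than $r$ assigns an attribute to every value: evaluate the polynomial and reduce the result modulo $|U_\sigma|$. A candidate of shape $\sigma$ *survives* if each of its nonconstant values is assigned the attribute under which it appears. The survivors form a typed set. A uniform polynomial takes independent uniform values at any $r$ distinct points, so each candidate of shape $\sigma$ survives with probability at least $(2r)^{-r}$.

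For every such shape, every polynomial and every maximal safe system of that shape, run the algorithm of Section 5 on the survivors. There are polynomially many runs, and safety makes each output legal. Return the best among these outputs, the legal singletons and the empty set.

Let $O$ be optimal. By subadditivity, the members of $O$ of some shape $\sigma$ score a constant fraction of $g(O)$. If $\sigma$ has a constant $\mathsf{id}$, there is at most one such member, and we are done. Otherwise, by (1) and averaging, the survivors of some polynomial retain a fraction at least $(2r)^{-r}$ of this score. By Lemma B.1, a further fraction $1/K$ is retained by a subset consistent with a safe system, and hence with a maximal one. The corresponding run achieves a constant fraction of the score of that subset. ∎

It remains to transfer hardness. The difficulty is that a legal set need not obey the particular system for which we have hard instances.

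**Lemma B.3.** *Let $\mathcal L\in\mathrm{Max}(\Gamma)$. If the FDs of $\mathcal L$ are inapproximable under a concave Thiele rule, then so is $\Gamma$. The reduction preserves the number of supporters of each candidate.*

*Proof.* Let $\sigma$ be the shape of $\mathcal L$. Take a hard instance over $U_\sigma$ with $m$ candidates and parameters $k$, $\theta$ and $\varepsilon$. Put
$$\mathcal F=\mathcal L\setminus\{U_\sigma\},\qquad\Omega=\{1,\dots,m\}^{\mathcal F}.$$
Since $\mathcal L$ is fixed, $\Omega$ has polynomial size.

Make one copy of the election, with its own voters, for every $\omega\in\Omega$. The copy $(c,\omega)$ of candidate $c$ has shape $\sigma$. At attribute $x$, it has the nonconstant value
$$\Big(x,\ c[x],\ (\omega_F)_{F\in\mathcal F,\ x\notin F}\Big).$$
The table is typed. Its identifiers are distinct, because no $F\in\mathcal F$ contains $\mathsf{id}$. Furthermore,
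$$\mathrm{ag}\big((c,\omega),(c',\omega')\big)=\mathrm{ag}(c,c')\cap\bigcap_{F:\ \omega_F\ne\omega'_F}F.\tag{7}$$
Set $k'=k|\Omega|$ and $\theta'=\theta|\Omega|$.

In the yes case, let $B$ be a consistent set of size $k$ and score at least $\theta$. By (7), $B\times\Omega$ is $\mathcal L$-consistent, and so it is legal by safety. It has size $k'$ and score at least $\theta'$.

In the no case, partition any nonempty legal set by Lemma B.1. We show that each part $P$ scores at most $\varepsilon\theta'$.

A single candidate is consistent, so it scores at most $\varepsilon\theta$. If $|P|\le|\Omega|$, the bound follows from subadditivity.

Suppose that $|P|>|\Omega|$, and fix $F\in\mathcal F$. The $m|\Omega|$ candidates fall into $|\Omega|$ groups of size $m$, within which only $\omega_F$ varies. Two members of $P$ lie in one group, and their agreement set is $F$ by (7). Thus $\mathcal L\subseteq\mathrm{ag}(P)$. As $\mathrm{ag}(P)$ is safe and $\mathcal L$ is maximal, the two are equal. Consequently, $\{c\mid(c,\omega)\in P\}$ is $\mathcal L$-consistent for each $\omega$, and it scores at most $\varepsilon\theta$. Summing over $\omega$ gives the bound.

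Every legal set therefore scores at most $K\varepsilon\theta'$. Since $K$ does not depend on $\varepsilon$, the set $\Gamma$ is inapproximable. ∎

Lemma B.2 gives the positive claims of Theorem 4.3, and Lemma B.3 with Lemmas A.5 and A.6 gives the negative ones. The case is decidable because $\mathrm{Max}(\Gamma)$ is computable, and the blocks and determined attributes of each of its systems can be enumerated. ∎
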